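# When is nested Kriging exact? Lossless partitions and the cost of aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Kriging splits the observations into $p$ groups, builds a Kriging predictor on each group and returns the best linear combination of the $p$ predictions. It is known to reproduce full Kriging for the exponential covariance function on the line, when the groups consist of consecutive points. This article asks which other covariance functions and partitions lose nothing. Among isotropic covariance functions that are analytic away from the origin, those admitting lossless partitions into two pairs at arbitrarily small scales are classified. In dimension one, they are the exponential, the hyperbolic secant and the Jacobi functions cn and dn. In higher dimension, only the Gaussian function remains. All of them have lossless partitions with any number of groups of any even size. For the hyperbolic secant and the Jacobi functions, the groups must be interlaced rather than clustered. No Matérn function other than the one-dimensional exponential has a non-trivial lossless partition. The loss is also quantified. For the Gaussian covariance function on an interval, $p$ groups of $m$ random points are worth only $O(m+p)$ observations, even when perfectly clustered, whereas interlaced Chebyshev groups give an error that is exponentially small in $mp$.

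## 1 Introduction

Kriging predicts a random field from finitely many of its values, and is a standard tool in geostatistics and in the analysis of computer experiments (Stein, 1999). Let $Y$ be a centered Gaussian process on $\mathbb R^d$ with covariance function $k$, observed without error on a set $X$ of $n$ points. Write $k_a=k(a,\cdot)$, and let $k(A,B)$ be the covariance matrix between $Y(A)$ and $Y(B)$. The set $X$ is called a *design* if $k(X,X)$ is invertible. The full Kriging predictor and its error are then

$$
M_{full}(x)=k(x,X)k(X,X)^{-1}Y(X)=\sum_{a\in X}\ell_a(x)Y(a),\qquad v_{full}(x)=\mathrm E\big[(Y(x)-M_{full}(x))^2\big].
$$

The weight $\ell_a$ is the unique element of $\mathcal H_X=\operatorname{span}\{k_c:c\in X\}$ that equals $1$ at $a$ and $0$ at the other points of $X$.

Aggregation methods avoid the $O(n^3)$ cost of this predictor by partitioning $X$ into groups $X_1,\dots,X_p$, of sizes $n_1,\dots,n_p$, and combining the sub-models

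$$
M_i(x)=\mathrm E[Y(x)\mid Y(X_i)]=\sum_{a\in X_i}\ell^i_a(x)Y(a).
$$

Committee machines use only the variances of the sub-models (Tresp, 2000; Deisenroth and Ng, 2015). The nested Kriging predictor $M_{\mathcal A}(x)$ of Rullière et al. (2018) also uses their covariances: it is the orthogonal projection of $Y(x)$ on the span of $M_1(x),\dots,M_p(x)$. Its mean square error is denoted by $v_{\mathcal A}(x)$.

The closest earlier work is Bachoc et al. (2022), where this predictor is shown to be consistent. Their Proposition 6 states that, for $d=1$ and the exponential covariance function, $M_{\mathcal A}=M_{full}$ everywhere if and only if the partition is a *perfect clustering*, meaning that each group consists of consecutive points. The proof rests on the Markov property. Together with numerical experiments, this result leads them to recommend clustered groups. Later work has interpreted nested Kriging as a linear sketch (Nakai-Kasai and Tanaka, 2022), and has studied consistency and rates for other aggregation rules with noisy data (Liu et al., 2018; Hadji et al., 2022). Arora and Geoga (2026) bound the loss caused by conditioning on other linear combinations of the data.

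The question of whether exactness requires the Markov property, or clustered groups, does not seem to have been asked. This article shows that it requires neither. It identifies the covariance functions for which exact aggregation is possible at all scales, and it measures what is lost otherwise.

Section 2 states the classification. Section 3 describes lossless partitions of arbitrary size for the main families of covariance functions. Section 4 quantifies the loss, and Sect. 5 concludes. The longer proofs are given in the appendix.

## 2 Lossless partitions

**Definition 1 (Lossless partition).** A partition of a design is *lossless* if $M_{\mathcal A}(x)=M_{full}(x)$ almost surely, for every $x\in\mathbb R^d$. It is *non-trivial* if $2\le n_i<n$ for some $i$. It has *shape* $p\times m$ if it consists of $p$ groups of $m$ points.

**Lemma 1.** *A partition is lossless if and only if there are functions $\alpha_1,\dots,\alpha_p$ such that $\ell_a=\alpha_i\ell_a^i$ for all $i$ and all $a\in X_i$. In that case, for $a\in X_i$,*

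$$
f_a:=\sum_{b\in X_i}k(a,b)\,\ell_b=\alpha_i\,k_a. \tag{1}
$$

*The function $f_a$ belongs to $\mathcal H_X$, agrees with $k_a$ on $X_i$ and vanishes on $X\setminus X_i$.*

*Proof.* The sub-models lie in the span of $Y(X)$, so $M_{\mathcal A}(x)$ is the projection of $M_{full}(x)$ on their span. Equality holds if and only if $M_{full}(x)=\sum_i\alpha_i(x)M_i(x)$ for some coefficients. The variables $Y(a)$, $a\in X$, are linearly independent, which gives the criterion. Equation (1) follows from $\sum_{b\in X_i}k(a,b)\ell_b^i=k_a$, and the last claim from the values of the $\ell_b$ on $X$. ∎

**Assumption 1.** The covariance function is $k(x,y)=\phi(\|x-y\|)$, where $\phi(0)=1$ and $\phi$ is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$.

This covers the Matérn, powered exponential, Gaussian and rational quadratic families. Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi elliptic functions with modulus $\kappa\in(0,1)$ and quarter periods $K,K'$. The standard facts used about them are in Olver et al. (2010, Ch. 22). The Fourier coefficients of cn and dn are non-negative, so both are periodic covariance functions on $\mathbb R$. The limiting value $\kappa=1$ is also allowed, with $\operatorname{sn}=\tanh$, $\operatorname{cn}=\operatorname{dn}=1/\cosh$ and $K=\infty$.

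**Proposition 1 (Classification).** *Under Assumption 1, the following are equivalent.*

1. *There are designs of arbitrarily small diameter that have a lossless partition of shape $2\times2$.*
2. *For every $p\ge2$ and every even $m$, every ball contains a design that has a lossless partition of shape $p\times m$.*
3. *Up to a change of length-scale, either $d=1$ and $\phi(t)$ is one of*
$$
e^{-t},\qquad \frac1{\cosh t},\qquad \operatorname{cn}(t,\kappa),\qquad \operatorname{dn}(t,\kappa)\qquad(0<\kappa<1),
$$
*or $d\ge2$ and $\phi(t)=e^{-t^2/2}$.*

*Assertion 2 extends to all integers $m\geq2$ exactly for the exponential and the hyperbolic secant when $d=1$, and for the Gaussian function when $d\ge2$.*

The proof is given in Appendix A. For an analytic covariance function, it shows that two groups can be aggregated without loss only if all their canonical correlations are equal. In dimension one, this condition leads to the addition formulas of the Jacobi functions. Characterizing elliptic functions by equations of addition type is a classical theme (Braden and Buchstaber, 1997). Here the equation is only available along a sequence of designs, and a direct argument is used.

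## 3 Partitions of arbitrary size

The length-scale is set to one from now on.

### 3.1 Covariance functions with a singularity at the origin

**Proposition 2 (Singular covariance functions).** *Let Assumption 1 hold, and suppose that $t\mapsto\phi(|t|)$ is not analytic at $0$. Let $X$ be a design such that $k>0$ on $X\times X$. Suppose that a lossless partition has a group $X_i\ne X$ containing two points $a,b$ at distance $\delta>0$. Then $d=1$ and*

$$
\phi(t+\delta)=\phi(\delta)\phi(t)\quad\text{for all }t\ge0. \tag{2}
$$

*In particular, a Matérn covariance function, or a function $\exp(-t^\gamma)$ with $0<\gamma<2$, has a non-trivial lossless partition only if it is exponential and $d=1$.*

*Proof.* Write $f_a=\sum_{c\in X}\gamma_{ac}k_c$, and similarly for $f_b$. If $\gamma_{ac}=0$ for all $c\notin X_i$, then $f_a=k_a$, since both functions lie in $\mathcal H_{X_i}$ and agree on $X_i$. This is impossible, because $f_a$ vanishes on $X\setminus X_i$ and $k_a$ does not. Fix therefore $c\notin X_i$ with $\gamma_{ac}\neq0$.

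By (1), $k_bf_a=k_af_b$. With $g=\gamma_{ac}k_b-\gamma_{bc}k_a$, this reads

$$
g\,k_c=-\sum_{e\in X\setminus\{c\}}(\gamma_{ae}k_b-\gamma_{be}k_a)\,k_e .
$$

Both $g$ and the right-hand side are analytic near $c$. Suppose that $g$ does not vanish identically near $c$. Restricting to a suitable line through $c$ then expresses the continuous function $\phi(|t|)$ as a quotient of analytic functions near $0$. It would thus be analytic at $0$, which is excluded.

Hence $k_a$ and $k_b$ are proportional near $c$, and therefore on the closure of the component of $\mathbb R^d\setminus\{a,b\}$ containing $c$. This closure cannot contain both $a$ and $b$, since their covariance matrix is invertible. So $d=1$ and the component is a half-line, which gives (2).

A Matérn function of smoothness $\nu$ satisfies $\phi(t)\sim Ct^{\nu-1/2}e^{-t}$ as $t\to\infty$. This is compatible with $\phi(j\delta)=\phi(\delta)^j$ for all integers $j\ge1$ only if $\nu=1/2$. For $\exp(-t^\gamma)$, taking $j=2$ gives $\gamma=1$. ∎

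### 3.2 The hyperbolic secant and the Jacobi functions

In this section $d=1$, $\phi\in\{\operatorname{cn},\operatorname{dn}\}$ and $0<\kappa\le1$. All points lie in an open interval $I$ of length at most $2K$. The proofs are in Appendix B.

**Proposition 3 (Criterion).** *Every finite set $X\subset I$ is a design. A partition into $p\ge2$ groups of at least two points is lossless if and only if, for each $i$,*

* *(a) $\kappa=1$ or $n-n_i$ is even, and*
* *(b) the function $Q_i(x)=\prod_{c\in X\setminus X_i}\operatorname{sn}(x-c)$ is constant on $X_i$.*

*No group of such a lossless partition contains three consecutive points of $X$.*

**Proposition 4 (Construction).** *Let $A\subset I$ be any set of $m\ge2$ points, with $m$ even if $\kappa<1$, and let*

$$
T(x)=\prod_{a\in A}\sqrt\kappa\,\operatorname{sn}(x-a).
$$

*Let $t_1,\dots,t_p$ be distinct real numbers such that each set $X_i=\{x\in I:T(x)=t_i\}$ has $m$ points, as is the case when the $t_i$ are small enough. Then $X_1,\dots,X_p$ is a lossless partition of their union.*

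The groups are level sets of one oscillating function, so each of them takes one point from each of $m$ monotone branches. They are interlaced, in contrast with the groups required by the exponential covariance function.

**Remark 1 (Regular grids).** Let $\kappa<1$ and $n=mp$, with $m\geq2$ and $p\geq3$ odd. On the grid $\{2Kj/n:0\le j<n\}$, putting every $p$-th point in the same group is lossless. Indeed, a shift by $p$ grid steps permutes the factors of $Q_i$ and changes the sign of $p-1$ of them. On the same grid, the perfect clustering of shape $p\times m$ is not lossless when $m\ge3$.

### 3.3 The Gaussian covariance function

Let $\phi(t)=e^{-t^2/2}$. For $d\ge2$, lossless partitions come from the familiar Kronecker structure of product grids. Take $X=A\times B\subset\mathbb R\times\mathbb R^{d-1}$ with groups $A\times\{b\}$, and write $x=(x',x'')$. With $\ell^A$ and $\ell^B$ the Kriging weights of the two factors,

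$$
\ell_{(a,b)}(x)=\ell^A_a(x')\,\ell^B_b(x''),\qquad \ell^i_{(a,b)}(x)=\ell^A_a(x')\,e^{-\|x''-b\|^2/2}. \tag{3}
$$

The ratio does not depend on $a$, so the partition is lossless by Lemma 1. In dimension one, almost no lossless partition exists.

**Proposition 5 (Gaussian function on the line).** *For $d=1$, a non-trivial partition is lossless if and only if $X$ is a regular grid with an even number of points, the two central points form a group, and all other groups are singletons.*

*Proof.* Consider a lossless partition and a group with $2\le n_i<n$. By (1), $\alpha_i=f_a/k_a$ for each $a\in X_i$. Hence $\alpha_i(x)=\sum_{s\in S}c_se^{sx}$, with non-zero coefficients and $S+X_i\subset X$.

This function equals $1$ on $X_i$ and has $n-n_i$ zeros on $X\setminus X_i$. Descartes' rule gives $|S|\ge n-n_i+1\ge2$. Finite sets of reals with at least two elements satisfy $|S+X_i|\ge|S|+|X_i|-1$, with equality only for arithmetic progressions with a common step $h$. Equality must hold here. So $X$ is a grid of step $h$, and $X_i$ is a block of consecutive points, with $l$ points on its left and $l'$ on its right. Moreover $S=\{-lh,\dots,l'h\}$, and the known zeros give

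$$
\alpha_i(x)=C\prod_{c<\min X_i}\big(1-e^{-h(x-c)}\big)\prod_{c>\max X_i}\big(1-e^{-h(c-x)}\big).
$$

This function is strictly log-concave on the convex hull of $X_i$, so $n_i=2$. The ratio of its two values on $X_i$ is $(1-e^{-(l+1)h^2})/(1-e^{-(l'+1)h^2})$, so $l=l'$.

Conversely, if $n_i=2$ and $l=l'$, choose $C$ so that $\alpha_i=1$ on $X_i$. Then $\alpha_i\ell_a^i$ lies in $\mathcal H_X$ and agrees with $\ell_a$ on $X$, so it equals $\ell_a$. Singletons satisfy the criterion of Lemma 1 because $k>0$. ∎

## 4 Analysis of the loss

### 4.1 Random designs

The next proposition gives a lower bound on the error in terms of $m+p$, although $mp$ observations may be used. It does not require Assumption 1. The proof is in Appendix C.

**Proposition 6 (Additive lower bound).** *Let $k$ be a continuous stationary covariance function with unit variance, whose spectral density is bounded below by a positive constant near the origin. Let $x_1,\dots,x_n$, $n\ge2$, be random points of $[-r,r]^d$, independent of $Y$. Assume that, given the other points, $x_j$ has a density bounded by a variable $\Lambda_j$ with $\mathrm E[\Lambda_j]\le n^\beta$. Fix a partition of the indices into $p$ groups of at most $m\le n$ elements. Then for each $x$, with probability at least $1-1/n$ over the design,*

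$$
v_{\mathcal A}(x)\ \ge\ \exp\big(-C\,(m+p)^{1/d}\log n\big),
$$

*where $C$ depends only on $k,d,r,\beta$.*

The assumption holds for independent points with bounded densities. It holds for any deterministic design after an independent uniform perturbation of each point, of size a negative power of $n$. It also holds for the *ordered* points of a uniform sample on $[-r,r]$. There, $\Lambda_j$ is the reciprocal of the gap between the two neighbours of $x_j$ (the endpoints counting as neighbours), and $\mathrm E[\Lambda_j]=n/(2r)$. Perfect clusterings with prescribed group sizes are therefore covered.

### 4.2 Interlaced groups

By Proposition 5, the Gaussian covariance function on the line has no useful lossless partition. Level sets of a polynomial nevertheless overcome the bound of Proposition 6. Grouping interpolation nodes in this way is a known device in coding theory (Tamo and Barg, 2014).

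**Proposition 7 (Multiplicative upper bound).** *Let $d=1$ and $\phi(t)=e^{-t^2/2}$. Let $T$ be a real monic polynomial of degree $m$. Let $t_1,\dots,t_p$ be distinct real numbers with $|t_i|\le\sqrt{m!}/10$, such that each $X_i=\{T=t_i\}$ consists of $m$ real points. Then, for every real $x$ with $|T(x)|\le\sqrt{m!}/10$,*

$$
v_{\mathcal A}(x)\ \le\ 64\Big(\frac{100}{m!}\Big)^p\prod_{a\in X}(x-a)^2 .
$$

The proof is in Appendix D. It views the sub-model as a holomorphic function of the level $t$, and extrapolates it to the level $t=T(x)$, at which it makes no error. Two consequences follow, both for the Gaussian covariance function on $[-r,r]$.

**Random groups are worth $O(m+p)$ observations.** Proposition 7 with $p=1$ shows that, for $N$ large, Kriging from any $N$ points of $[-r,r]$ has error at most $6400\,(2r)^{2N}/N!$. For $N\ge m+p\ge2\sqrt n$ and $n$ large, this is at most $\exp(-\frac14N\log n)$. Now take the setting of Proposition 6, with $x\in[-r,r]$, and let $N=\lceil(4C+1)(m+p)\rceil$. If $N\le n$, then with probability at least $1-1/n$, *Kriging from any $N$ of the observations is more accurate at $x$ than nested Kriging from all of them.*

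**Interlaced groups do much better.** Let $n=mp$ and take the Chebyshev points $r\cos\big((2j-1)\pi/(2n)\big)$, $1\le j\le n$. Deal them back and forth to the groups, in the order

$$
1,2,\dots,p,\ \ p,\dots,2,1,\ \ 1,2,\dots
$$

These groups are level sets of $T(x)=2(r/2)^m\cos(m\arccos(x/r))$. For $m$ larger than a constant depending on $r$, Proposition 7 gives

$$
\sup_{|x|\le r}v_{\mathcal A}(x)\le 256\Big(\frac r2\Big)^{2n}\Big(\frac{100}{m!}\Big)^p=\exp\big(-n\log m+O(n)\big).
$$

For comparison, Karvonen (2022, Theorem 1.2) shows that for $n$ large, every design of $n$ points in $[-r,r]$ satisfies $\sup_{|x|\le r}v_{full}(x)\ge c_r(r/2)^{2n}/n!$, with $c_r>0$. For the usual choice $m=p=\sqrt n$, the orders are as follows.

| Predictor and design | Logarithm of the mean square error |
|---|---|
| Full Kriging, best design | $-n\log n+O(n)$ |
| Nested Kriging, interlaced Chebyshev groups | at most $-\frac12n\log n+O(n)$ |
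| Nested Kriging, uniform sample, perfect clustering | at least $-O(\sqrt n\log n)$, with high probability |

**Remark 2.** This gain is fragile, since by Proposition 6 a polynomially small random perturbation of the points destroys it. The bounds also concern exact arithmetic and a fixed length-scale. They do not contradict the experiments of Bachoc et al. (2022), in which the correlation between neighbouring points is $0.5$ and clustering performs best.

## 5 Concluding remarks

Exact aggregation at all scales arises from three structures: the Markov property with clustered groups, elliptic addition formulas with interlaced groups, and separability with parallel slices. Under Assumption 1, Proposition 1 shows that no other covariance function allows it for two pairs. For very smooth processes, the choice of design and partition can decide whether the logarithm of the error scales with $m+p$ or with $mp$, up to logarithmic factors.

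Two questions are left open. For analytic covariance functions other than those of Sects. 3.2 and 3.3, lossless partitions are excluded here only for the shape $2\times2$ at small scales, and Proposition 5 shows that isolated examples of other shapes can exist. It would also be useful to know whether the bound of Proposition 6 holds for perfect clusterings of every well-separated deterministic design.

## Appendix A. Proof of Proposition 1

Assertion 2 clearly implies assertion 1. Assertion 3 implies assertion 2 by Proposition 6 of Bachoc et al. (2022) in the exponential case, by Proposition 4 for the hyperbolic secant and the Jacobi functions, and by (3) in the Gaussian case. These results give all $m\ge2$, except for cn and dn with $\kappa<1$. For those two, Proposition 3(a) excludes the shape $2\times3$ in small intervals. It remains to show that assertion 1 implies assertion 3.

If $\phi(|t|)$ is not analytic at $0$, Proposition 2 applies to small designs. It gives $d=1$ and $\phi(j\delta)=\phi(\delta)^j$ for all integers $j\geq0$, along a sequence $\delta\to0$. By continuity, $\phi(s+t)=\phi(s)\phi(t)$ for all $s,t\ge0$, so $\phi$ is exponential.

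We assume from now on that $\phi(|t|)$ is analytic at $0$. Then $\phi(t)=\psi(t^2)$ with $\psi$ analytic near $[0,\infty)$, and $k$ is analytic.

**Lemma 2.** *Let $k$ be analytic, let $X_1,X_2$ be a lossless partition, and write $\Sigma_{ij}=k(X_i,X_j)$. There is $\rho\in[0,1)$ such that*

$$
\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}=\rho^2\,\Sigma_{11}. \tag{4}
$$

*Moreover, the vectors $\Sigma_{12}\Sigma_{22}^{-1}k(X_2,x)$ and $k(X_1,x)$ are collinear for every $x$.*

*Proof.* Let $u_i(x)=(\ell_a(x))_{a\in X_i}$. By (1), $\Sigma_{ii}u_i=\alpha_ik(X_i,x)$. By analyticity, there is a ball $U$ on which neither $u_1$ nor $u_2$ vanishes. On $U$, the $\alpha_i$ are continuous and non-zero. Put $\beta_i=1/\alpha_i-1$. The Kriging equations $\Sigma_{i1}u_1+\Sigma_{i2}u_2=k(X_i,x)$ give

$$
\Sigma_{12}u_2=\beta_1\Sigma_{11}u_1,\qquad \Sigma_{21}u_1=\beta_2\Sigma_{22}u_2 .
$$

Hence $\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}u_1=\beta_1\beta_2\Sigma_{11}u_1$. The continuous function $\beta_1\beta_2$ takes its values in a finite set of generalized eigenvalues. These lie in $[0,1)$ because $k(X,X)$ is positive definite. So $\beta_1\beta_2$ equals a constant $\rho^2$ on $U$.

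By analytic continuation, $(\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}-\rho^2\Sigma_{11})u_1(x)=0$ for all $x$. Letting $x$ run over $X_1$ gives (4). Finally, on $U$,

$$
\Sigma_{12}\Sigma_{22}^{-1}k(X_2,x)=\alpha_2^{-1}\Sigma_{12}u_2=\alpha_2^{-1}(1-\alpha_1)\,k(X_1,x),
$$

and collinearity extends to all $x$ by analyticity. ∎

For small designs we have $\Sigma_{12}\ne0$, so $\rho>0$.

### A.1 Dimension one

Extend $\phi$ to an even function, and let $\mu_2=-\phi''(0)$ and $\mu_4=\phi^{(4)}(0)$ be the spectral moments. A design of four points exists, so the spectral measure has at least four points in its support. Hence $\mu_4>\mu_2^2>0$.

*Step 1: the two pairs have the same midpoint.* Translate a small lossless design so that $X_2=\{-b,b\}$, and write $X_1=\{s,t\}$. By Newton's interpolation formula,

$$
\operatorname{Cov}[Y(s),Y(t)\mid Y(X_2)]=(s^2-b^2)(t^2-b^2)\,G(s,t,b).
$$

Here $G$ is the conditional covariance of the divided differences $Y[-b,b,s]$ and $Y[-b,b,t]$, given $Y(b)+Y(-b)$ and $Y[-b,b]$. It is analytic near the origin, with $G(0,0,0)=(\mu_4-\mu_2^2)/4>0$. By symmetry, $G(s,s,b)$ is even in $s$. Therefore

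$$
H_b(s)=(s^2-b^2)\,G(s,s,b)^{1/2}
$$

is a strictly increasing function of $s^2$, on a fixed neighbourhood of $(s,b)=(0,0)$.

By (4), the conditional covariance matrix of $Y(X_1)$ is $(1-\rho^2)\Sigma_{11}$. Its diagonal entries give $H_b(s)^2=H_b(t)^2$. Its off-diagonal entry is positive, so $H_b(s)$ and $H_b(t)$ have the same sign. Thus $s^2=t^2$, and $X_1=\{-a,a\}$ with $a^2\ne b^2$.

*Step 2: a functional equation.* Put $S_\pm(a,b)=\phi(a-b)\pm\phi(a+b)$ and $F=S_-/S_+$. Written for the sums and the differences of the two observations in each group, (4) becomes $S_\pm(a,b)^2=\rho^2S_\pm(a,a)S_\pm(b,b)$. Hence

$$
F(a,b)^2=F(a,a)F(b,b).
$$

The function $F$ is symmetric and odd in each variable, with leading term $\mu_2ab$. So $F(a,b)=ab\exp\Psi(a^2,b^2)$, with $\Psi$ symmetric and analytic near the origin. The equation becomes

$$
\int_{a^2}^{b^2}\!\int_{a^2}^{b^2}\partial_1\partial_2\Psi(u,v)\,du\,dv=0. \tag{5}
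$$

*Step 3: comparison with a Jacobi function.* The ratio $\mu_4/\mu_2^2$ equals $1+4\kappa^2$ for cn and $1+4/\kappa^2$ for dn. For $0<\kappa\le1$, these values cover $(1,\infty)$. So some rescaled function $\phi^*$ of these two families agrees with $\phi$ up to order four at the origin.

By the addition formulas, the function $F^*$ associated with $\phi^*$ has the form $g(a)g(b)$. Before rescaling, $g=\operatorname{sn}\operatorname{dn}/\operatorname{cn}$ for cn, and $g=\kappa\operatorname{sn}\operatorname{cn}/\operatorname{dn}$ for dn. Thus $\partial_1\partial_2\Psi^*=0$.

Suppose that $\phi\ne\phi^*$. Then $\phi(t)-\phi^*(t)=ct^{2j}+O(t^{2j+2})$ with $c\ne0$ and $j\ge3$. The lowest order term of $F-F^*$ is $-\frac c2[(a+b)^{2j}-(a-b)^{2j}]$. It follows that the lowest order term of $\Psi-\Psi^*$ is

$$
-\frac c{\mu_2}\sum_{l=0}^{j-1}\binom{2j}{2l+1}u^lv^{j-1-l}.
$$

The mixed derivative of this sum contains every monomial of degree $j-3$ with a positive coefficient. For $u,v\ge0$, it is therefore at least a positive multiple of $(u+v)^{j-3}$, while the remaining terms of $\partial_1\partial_2\Psi$ are $O((u+v)^{j-2})$. So $\partial_1\partial_2\Psi$ has a constant strict sign for small $u,v>0$. This contradicts (5) for a small enough design. Hence $\phi=\phi^*$.

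### A.2 Dimension at least two

Near $0$, let $L=\log\psi$ and $\chi=L'$. Since $k$ is not constant, its second spectral moment is positive and $\chi(0)<0$. If $\chi$ is constant, then $\phi$ is Gaussian by analytic continuation. Suppose that it is not.

By analyticity, there is $\epsilon>0$ such that $\psi>0$ and $\chi<0$ on $[0,\epsilon]$, $\chi'\ne0$ on $(0,\epsilon]$, and $\chi'/\chi$ is either constant or injective on $[0,\epsilon]$. Take a lossless design of shape $2\times 2$, small enough that all the arguments of $\chi$ below lie in $[0,\epsilon]$. By (4), the matrix $B=\Sigma_{12}\Sigma_{22}^{-1}$ is invertible.

*Step 1: the two pairs have the same bisector.* Use coordinates $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $X_2=\{(\pm h_2,y_2)\}$, with $h_2>0$. Let $X_1$ consist of $a=(z_a,y_a)$ and $b=(z_b,y_b)$.

On the hyperplane $z=0$, the vector $k(X_2,x)$ is a multiple of $(1,1)^t$. By Lemma 2, $k_a/k_b$ is constant on this hyperplane near the design. That is,

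$$
L(z_a^2+\|y-y_a\|^2)-L(z_b^2+\|y-y_b\|^2)
$$

does not depend on $y$. Its gradient at $y=y_a$ gives $y_a=y_b$. Its derivative with respect to $\|y-y_a\|^2$ then gives $\chi(z_a^2)=\chi(z_b^2)$, so $z_b=-z_a$. Thus $X_1=\{(\pm h_1,y_1)\}$, with $h_1>0$.

*Step 2: the four points are aligned.* By symmetry, $B$ is diagonal in the basis $(1,1)^t,(1,-1)^t$. Let $\tau_i(x)$ be the difference of the two entries of $k(X_i,x)$ divided by their sum. Lemma 2 gives $\tau_1=\lambda\tau_2$ near the design, for a constant $\lambda\neq0$. With $\sigma_i=z^2+\|y-y_i\|^2$,

$$
\begin{aligned}
\tau_i&=\tanh\Big(\tfrac12\big[L(\sigma_i+h_i^2-2h_iz)-L(\sigma_i+h_i^2+2h_iz)\big]\Big)\\
&=-2h_i\chi\, z\Big(1+\tfrac23h_i^2\big(\chi''/\chi-2\chi^2\big)z^2+O(z^4)\Big),
\end{aligned} \tag{6}
$$

where $\chi$ and $\chi''$ are evaluated at $\sigma_i+h_i^2$. The derivative at $z=0$ gives

$$
h_1\chi(h_1^2+\|y-y_1\|^2)=\lambda h_2\chi(h_2^2+\|y-y_2\|^2).
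$$

Taking the gradient at $y=y_1$ and using $\chi'\ne0$, we get $y_1=y_2$. The groups are disjoint, so $h_1\ne h_2$.

*Step 3: a contradiction.* Now $\sigma_1=\sigma_2=\sigma$. Since $d\ge2$, the pair $(z,\sigma)$ ranges over all small values with $\sigma>z^2$. We can therefore compare the coefficients in (6) at fixed $\sigma>0$.

At first order, $\chi(\sigma+h_1^2)$ and $\chi(\sigma+h_2^2)$ are proportional. So $\chi'/\chi$ is not injective, and it equals a constant $\gamma\ne0$. At third order, the function

$$
\sigma\mapsto h_i^2\big(\gamma^2-2\chi(0)^2e^{2\gamma(\sigma+h_i^2)}\big)
$$

is the same for $i=1$ and $i=2$. The functions $1$ and $e^{2\gamma\sigma}$ are linearly independent, so $h_1=h_2$. This contradiction completes the proof. ∎

## Appendix B. Proofs in Sect. 3.2

*Proof of Proposition 3.* Let $\phi_n=\phi$ for odd $n$. For even $n$, let $\phi_n$ be the other function of the pair $\{\operatorname{cn},\operatorname{dn}\}$. We first show that

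$$
\ell_a(x)=\phi_n(x-a)\prod_{c\in X\setminus\{a\}}\frac{\operatorname{sn}(x-c)}{\operatorname{sn}(a-c)}. \tag{7}
$$

Formulas of this kind are classical in the optimal recovery of analytic functions; see Larkin (1970) for the Szegő kernel and Osipenko and Wilderotter (1997) for the periodic setting. A proof is included for completeness.

Let $\kappa<1$. Under the shifts by $2K$ and by $2\mathrm iK'$, the functions sn, cn and dn are multiplied by the signs $(-,+)$, $(-,-)$ and $(+,-)$ respectively. Modulo these shifts, each has a single pole, at $\mathrm iK'$, and it is simple. The right-hand side of (7) thus has the same signs as $\phi$, and at most simple poles at the points $c+\mathrm iK'$, $c\in X$.

Subtract the combination of the $\phi(x-c)$ that has the same residues. The difference is entire and bounded, and it changes sign under the shift by $2\mathrm iK'$, so it is zero. Hence the right-hand side of (7) is a combination of the $k_c$. It equals $1$ at $a$ and $0$ elsewhere on $X$. This proves both the invertibility of $k(X,X)$ and (7).

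For $\kappa=1$, invertibility holds because $1/\cosh$ has a positive spectral density, and (7) follows by letting $\kappa\to1$.

Applying (7) to $X$ and to $X_i$, we obtain, for $a\in X_i$,

$$
\frac{\ell_a(x)}{\ell^i_a(x)}=\frac{\phi_n(x-a)}{\phi_{n_i}(x-a)}\cdot\frac{Q_i(x)}{Q_i(a)} .
$$

If (a) holds, the first factor is $1$, and the criterion of Lemma 1 is exactly (b). If (a) fails, the first factor is $(\operatorname{cn}/\operatorname{dn})^{\pm1}(x-a)$. Its real zeros or poles are $a+K+2K\mathbb Z$, and they differ for distinct points $a\in X_i$. So the ratio depends on $a$, and the partition is not lossless.

Finally, $(\log|\operatorname{sn}|)''=\kappa^2\operatorname{sn}^2-\operatorname{sn}^{-2}<0$. Thus $\log|Q_i|$ is strictly concave on every subinterval of $I$ that avoids $X\setminus X_i$. It cannot take the same value at three points of such an interval. ∎

*Proof of Proposition 4.* The zeros of $T$ are simple, so $T=t$ has $m$ solutions in $I$ for small $t$. Also $|T|<1$ on $\mathbb R$, so $|t_i|<1$.

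Let $\kappa<1$. Since $m$ is even, $T$ is elliptic of order $m$, with periods $2K$ and $2\mathrm iK'$. The identity $\operatorname{sn}(x+\mathrm iK')=1/(\kappa\operatorname{sn}x)$ gives $T(x+\mathrm iK')=1/T(x)$. Hence the two elliptic functions

$$
\frac{T(x)-t_i}{1-t_iT(x)}\qquad\text{and}\qquad\prod_{c\in X_i}\operatorname{sn}(x-c)
$$

have order $m$, with the same zeros $X_i$ and the same poles $X_i+\mathrm iK'$. They are therefore proportional. For $\kappa=1$ and any $m$, the same argument applies to rational functions of degree $m$ in $e^{2x}$, with $K'=\pi/2$.

It follows that each $Q_i$ is a function of $T$, so it is constant on $X_i$. When $\kappa<1$, the number $n-n_i=(p-1)m$ is even. Proposition 3 concludes the proof. ∎

## Appendix C. Proof of Proposition 6

Norms and distances between random variables are taken in $L^2$, for a fixed design.

*Step 1: reduction to one point.* Let $W_j$ be the span of $Y(x)$, of the other observations in the group of $x_j$, and of the sub-models $M_i(x)$ of the other groups. Then $\dim W_j\le m+p-1$, and $W_j$ does not depend on $x_j$. Let $\Delta_j=\operatorname{dist}(Y(x_j),W_j)$.

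Write $M_{\mathcal A}(x)=\sum_jw_jY(x_j)$. Since $Y(x)-M_{\mathcal A}(x)+w_jY(x_j)\in W_j$, we have $|w_j|\Delta_j\le v_{\mathcal A}(x)^{1/2}$. Also $1=\|Y(x)\|\le v_{\mathcal A}(x)^{1/2}+\sum_j|w_j|$. Hence, for $0<\epsilon\le1$,

$$
\min_j\Delta_j\ge\epsilon\quad\Longrightarrow\quad v_{\mathcal A}(x)^{1/2}\ge\frac{\epsilon}{n+1}. \tag{8}
$$

*Step 2: trees.* Let $q=\lceil(m+p)^{1/d}\rceil$ and $0<\delta<1$. A *tree* in $\mathbb R$ is a set of $q$ points at mutual distances at least $\delta$. A tree in $\mathbb R^d$ is a union of sets $\{s\}\times U_s$, where $s$ runs over a tree in $\mathbb R$ and each $U_s$ is a tree in $\mathbb R^{d-1}$. It has $q^d$ points.

A closed subset of $[-r,r]^d$ that contains no tree has volume at most $2dq\delta(2r)^{d-1}$. For $d=1$, a maximal separated subset shows that it is covered by fewer than $q$ intervals of length $2\delta$. For $d>1$, the same covering applies to the set of first coordinates whose section contains a tree. The other sections are bounded by induction.

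*Step 3: linear independence on a tree.* There is $c\in(0,1)$, depending only on $k,d,r$, such that for every tree $U\subset[-r,r]^d$ and all coefficients $\lambda_u$,

$$
\Big\|\sum_{u\in U}\lambda_uY(u)\Big\|\ge\Big(\frac{c\,\delta}{q}\Big)^{dq}\max_u|\lambda_u|. \tag{9}
$$

To see this, choose $\xi_0\le1/r$ such that the spectral density is at least $c_0>0$ on $[0,2\xi_0]^d$. Let $\eta=\xi_0/q$ and $F(\xi)=\sum_u\lambda_ue^{\mathrm iu\cdot\xi}$, and fix $u\in U$.

At each level $l\le d$ of the tree, there are $q-1$ values $s$ at which a branch leaves the path to $u$. For each of them, apply the operator $F\mapsto F(\cdot+\eta e_l)-e^{\mathrm is\eta}F$, where $e_l$ is the $l$-th basis vector. Together, these $d(q-1)$ operators remove every term except that of $u$. They multiply this term by a factor of modulus at least $(2\delta\eta/\pi)^{d(q-1)}$.

The result is also a sum of $2^{d(q-1)}$ translates of $F$ by vectors of $[0,\xi_0]^d$, with coefficients of modulus one. Taking norms in $L^2([0,\xi_0]^d)$ gives

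$$
|\lambda_u|\,(\delta\eta/\pi)^{d(q-1)}\,\xi_0^{d/2}\le c_0^{-1/2}\Big\|\sum_{u'\in U}\lambda_{u'}Y(u')\Big\|,
$$

which proves (9).

*Step 4: conclusion.* Let $\epsilon=(c\delta/q)^{dq}/(2q^d)$ and $E_j=\{u\in[-r,r]^d:\operatorname{dist}(Y(u),W_j)\le\epsilon\}$. Suppose that $E_j$ contains a tree $U$. Since $q^d>\dim W_j$, some combination $\sum_{u\in U}\lambda_uY(u)$ with $\lambda\ne0$ is orthogonal to $W_j$. Its norm equals its distance to $W_j$, which is at most $q^d\epsilon\max_u|\lambda_u|$. This contradicts (9).

So $E_j$ contains no tree. Conditioning on the other points and using Step 2,

$$
\mathrm P\big(\min_j\Delta_j\le\epsilon\big)\le n^{1+\beta}\,2dq\delta(2r)^{d-1}.
$$

Since $q\le2n$, this is at most $1/n$ for $\delta=n^{-C_1}$, where $C_1$ depends only on $d,r,\beta$. The proposition follows from (8) and $q\le2(m+p)^{1/d}$. ∎

## Appendix D. Proof of Proposition 7

Identify $Y(x)$ with $e_x(\xi)=e^{\mathrm ix\xi}$ in the complex space $L^2(\mu)$, where $\mu$ is the standard normal distribution. Let $D=-\mathrm i\,d/d\xi$, so that $De_x=xe_x$. Its formal adjoint is $D^*=D+\mathrm i\xi$, and $DD^*-D^*D=1$.

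*Step 1: a right inverse of $T(D)$.* The commutation relation gives

$$
T(D)T(D^*)=\sum_{j=0}^m\frac1{j!}\,T^{(j)}(D^*)\,T^{(j)}(D).
$$

Each term is non-negative, and the last one equals $m!$. Hence $\|T(D^*)f\|^2\ge m!\,\|f\|^2$ for smooth compactly supported $f$. This is a form of an inequality of Newman and Shapiro (1966).

The map $T(D^*)f\mapsto f$ therefore extends to an operator on $L^2(\mu)$ of norm at most $(m!)^{-1/2}$. Its adjoint $J$ has the same norm. It satisfies $T(D)Jg=g$ in the sense of distributions, for every $g\in L^2(\mu)$.

*Step 2: the sub-model as a function of the level.* For $t\in\mathbb C$, let $N_t$ be the $m$-dimensional space of solutions of $T(D)u=tu$. It consists of exponential polynomials, so it lies in $L^2(\mu)$. We have $N_{t_i}=\operatorname{span}\{e_a:a\in X_i\}$ and $e_x\in N_{T(x)}$.

Let $V_0$ be an isometry from $\mathbb C^m$ onto $N_0$. For $|t|\le R:=\sqrt{m!}/5$, put $V(t)=(I-tJ)^{-1}V_0$. Then $V(t)=V_0+tJV(t)$, so $T(D)V(t)=tV(t)$. Since $V(t)$ is injective, its range is $N_t$. Moreover $\|V(t)-V_0\|\le1/4$, so that $\|V(\bar t)^*V(t)-I\|\le9/16$. The operator

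$$
P(t)=V(t)\big[V(\bar t)^*V(t)\big]^{-1}V(\bar t)^*
$$

is thus holomorphic near the disc $|t|\le R$, where its norm is at most $25/7<4$. For real $t$, it is the orthogonal projection on $N_t$. Hence $P(t_i)e_x$ represents $M_i(x)$, and $P(\tau)e_x=e_x$ for $\tau=T(x)$.

*Step 3: extrapolation.* Let $\Omega(t)=\prod_i(t-t_i)$, and let $L_1,\dots,L_p$ be the Lagrange polynomials of the nodes $t_1,\dots,t_p$. Hermite's remainder formula gives

$$
e_x-\sum_{i=1}^pL_i(\tau)P(t_i)e_x=\frac1{2\pi\mathrm i}\oint_{|t|=R}\frac{\Omega(\tau)\,P(t)e_x}{\Omega(t)\,(t-\tau)}\,dt .
$$

Since $|\tau|\le R/2$ and $|t_i|\le R/2$, the right-hand side has norm at most $8(2/R)^p|\Omega(\tau)|$. The left-hand side represents the error of the real linear combination $\sum_iL_i(\tau)M_i(x)$, so its squared norm is at least $v_{\mathcal A}(x)$. Finally, $(2/R)^2=100/m!$ and $\Omega(T(x))=\prod_{a\in X}(x-a)$. ∎
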